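# One Exchange Suffices: A Short Proof of the Duality Gap Bound under a Total Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Fang, Liu and Wang that, for a sum of $d$ block losses under one $\ell_0$-constraint, the Lagrangian dual yields a feasible solution whose average loss is within $C_g/d$ of the optimum. We prove it from the definitions by taking the densest feasible point on the $\ell_0$-regularization path and exchanging one of its blocks. This one exchange gives the error bound, the existence of an optimal multiplier and the optimality of the pair. The same argument gives the sharp constant and a finishing step that makes the SPICA algorithm exact at any search tolerance.

**Keywords:** duality gap, $\ell_0$-constraint, separable nonconvex optimization, multiple-choice knapsack, graphical models

## 1 Introduction

We study the minimization of a separable loss under a shared sparsity budget. For $j=1,\dots,d$, let $\mathcal L_j$ be a real-valued function on a set $\mathcal C_j\subseteq\mathbb R^{d_j}$. Given $K\ge0$, the problem is

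$$\min_{\beta_j\in\mathcal C_j}\ \frac1d\sum_{j=1}^d\mathcal L_j(\beta_j),\quad\text{subject to }\sum_{j=1}^d\|\beta_j\|_0\le K. \tag{1.1}$$

### 1.1 Motivation from Spatial Graphical Models

In a spatial graphical model, $\beta_j$ holds the coefficients linking vertex $j$ to the few vertices near it. Replacing the budget by a penalty splits (1.1) into $d$ small problems, and the SPICA algorithm of Fang et al. (2015) searches for the best penalty level. Their main result, Theorem 4.1, gives a feasible minimizer of the penalized problem, at a dual optimal multiplier, whose objective in (1.1) exceeds the optimum by at most $C_g/d$. Here

$$C_g=\max_{j}\Big\{\mathcal L_j(0)-\min_{b\in\mathcal C_j}\mathcal L_j(b)\Big\}.$$

Their statistical rates for Gaussian and Ising models rest on this bound.

### 1.2 Main Contributions

Our main contribution is a proof of this theorem that uses no auxiliary lemma and no outside result (Theorem 3.1). We choose the solution first, by maximizing its cardinality, and then read off the multiplier. The theorem retains the constant $C_g$, holds at every dual optimal multiplier, and does not require convex losses.

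Two supplements follow from the same proof. For integer $K$, the best constant is $(1-1/d_0)C_g$, where $d_0=\max_j d_j$ (Corollary 3.2). Also, the original proof treats the multiplier as exact and selects among tied minimizers, which the printed algorithm does not do. We give a finishing step that supplies both (Corollary 3.3).

### 1.3 Relationship with Existing Literature

There are three established routes to bounds of this kind.

The proof of Fang et al. (2015) starts from the multiplier and uses five lemmas. It shows that a dual maximizer exists (Lemmas D.1 and D.2) and perturbs it in both directions to obtain a dichotomy (D.3 and D.4). It then ranks all tied minimizers and bounds the differences between consecutive ones (D.5).

The geometric route applies the Shapley–Folkman lemma (Starr, 1969) or an extreme point argument to a convexified problem. See Aubin and Ekeland (1976), Bertsekas and Sandell (1982), Wang (2015), Udell and Boyd (2016), Bi and Tang (2016), and Dey and Xu (2026). It covers several coupling constraints, which our argument does not. Its shortest form for (1.1) is a linear programming relaxation, which relies on strong duality, complementary slackness and the structure of basic solutions.

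The closest route, and the most elementary earlier one known to us, is the greedy method for the multiple-choice knapsack problem (Sinha and Zoltners, 1979; Zemel, 1980). Pawlewicz (2026, Section 4) gives a recent compact account. One forms the convex hull of the options in each block, orders the edges of all hulls by slope, and proves that a prefix of this order solves the continuous relaxation. The error is at most the value of the first edge that does not fit. To obtain the present theorem, one must also identify the slope of that edge as a dual optimal multiplier.

Our proof needs no hull, relaxation, ordering, perturbation or separate existence argument for the dual. Its individual ingredients are classical. The optimality of a Lagrangian minimizer for the budget it consumes is due to Everett (1963). Moving the multiplier to the next tie appears in marginal analysis (Fox, 1966), bit allocation (Shoham and Gersho, 1988) and $\ell_0$ homotopy (Soussen et al., 2014). Our exchanged block plays the role of the knapsack edge that does not fit. What we add is an extremal choice that reaches this exchange directly and lets every assertion of the theorem follow from it.

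**Notations.** Write $\beta=(\beta_1,\dots,\beta_d)\in\mathcal C=\prod_j\mathcal C_j$, $\mathcal L(\beta)=\sum_j\mathcal L_j(\beta_j)$ and $\|\beta\|_0=\sum_j\|\beta_j\|_0$. A point $\beta\in\mathcal C$ is *feasible* if $\|\beta\|_0\le K$, and $\widetilde\beta$ denotes a solution of (1.1).

**Paper Organization.** Section 2 sets up the dual problem and the algorithm. Section 3 proves the theorem, using only the definitions of Section 2.1, and states the two corollaries. Section 4 concludes, and Appendix A proves the corollaries.

## 2 The Dual Problem and the SPICA Algorithm

In this section, we define the dual problem and explain how a solution is extracted from it.

### 2.1 The Dual Problem and the Regularization Path

We make one assumption throughout.

- **(A.1)** For each $j$, we have $0\in\mathcal C_j$, and $\mathcal L_j$ attains its minimum on $\{b\in\mathcal C_j:\|b\|_0\le k\}$ for every $k=0,\dots,d_j$.

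Fang et al. (2015) use both conditions implicitly, in their Lemmas D.1, D.2 and D.5. Fix one such minimizer for each $k$, and collect them in a finite set $\mathcal B_j$. Any point of $\mathcal C_j$ can be replaced by a point of $\mathcal B_j$ without increasing its loss or its cardinality. In particular, the minima in (1.1) and below are attained.

The dual problem is

$$\max_{\lambda\ge0}q(\lambda),\quad\text{where }q(\lambda)=\min_{\beta\in\mathcal C}\big\{\mathcal L(\beta)+\lambda(\|\beta\|_0-K)\big\}. \tag{2.1}$$

Let $\mathcal M(\lambda)$ be the set of minimizers in the definition of $q(\lambda)$. We call $\beta$ a *path point* if $\beta\in\mathcal M(\lambda)$ for some $\lambda\ge0$. As in Fang et al. (2015), $(\widehat\beta,\widehat\lambda)$ is a *dual optimal solution-multiplier pair* if $\widehat\lambda$ solves (2.1) and $\widehat\beta$ is a feasible element of $\mathcal M(\widehat\lambda)$.

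### 2.2 SPICA with a Finishing Step

SPICA applies golden section search to $q$. It compares two points $\lambda_3<\lambda_4$ inside a bracket $[\lambda_1,\lambda_2]$. If $q(\lambda_3)>q(\lambda_4)$, it replaces $\lambda_2$ by $\lambda_4$, and otherwise it replaces $\lambda_1$ by $\lambda_3$. Once the bracket has length at most $\epsilon$, it returns an unspecified minimizer at the midpoint.

This last step is not enough for the error bound. Take $d\ge4$ even, $\mathcal C_j=\mathbb R$, $\mathcal L_j(t)=(1-t)^2$ and $K=d/2$, so that $C_g=1$. For $\lambda<1$, the only minimizer is the infeasible all-ones vector. For $\lambda>1$, it is the zero vector, whose average excess loss is $1/2>C_g/d$. Both vectors are still minimizers at the optimal multiplier $\lambda=1$.

The theorem must therefore be read as its original proof reads it: the multiplier is exact, and the solution is a feasible minimizer of least loss at that multiplier. Section 3.1 proves this statement. For a search stopped at $\epsilon>0$, the following step restores the full guarantee.

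**Algorithm 1** Finishing Step for SPICA

*Input:* the right end $\lambda_2$ of the final bracket.

1. For each $j$, let $\beta_j$ be a sparsest minimizer of $\mathcal L_j(b)+\lambda_2\|b\|_0$ over $b\in\mathcal B_j$.
2. Let $\lambda$ be the largest of $0$ and the ratios
$$\frac{\mathcal L_j(\beta_j)-\mathcal L_j(b)}{\|b\|_0-\|\beta_j\|_0},\qquad 1\le j\le d,\quad b\in\mathcal B_j,\quad \|b\|_0>\|\beta_j\|_0.$$
3. If $\lambda=0$, return $(\beta,\lambda)$. Otherwise take $(j,b)$ attaining $\lambda$, and form $\beta'$ from $\beta$ by replacing $\beta_j$ with $b$.
4. If $\beta'$ is infeasible, return $(\beta,\lambda)$. Otherwise set $\beta\leftarrow\beta'$ and go to step 2.

## 3 Theoretical Justification

In this section, we prove the duality gap bound and then state two consequences of the proof.

### 3.1 Diminishing Duality Gap by One Exchange

**Theorem 3.1.** *Under (A.1), feasible path points exist and the dual problem (2.1) has a solution. Let $\widehat\beta$ be a feasible path point of largest cardinality, and let $\widehat\lambda$ be any solution of (2.1). Then $(\widehat\beta,\widehat\lambda)$ is a dual optimal solution-multiplier pair, and*

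$$\frac1d\mathcal L(\widehat\beta)\ \le\ \frac1d q(\widehat\lambda)+\frac{C_g}d\ \le\ \frac1d\mathcal L(\widetilde\beta)+\frac{C_g}d. \tag{3.1}$$

*Proof.* The minimization in (2.1) separates over blocks, and in block $j$ it suffices to compare with $\mathcal B_j$. So, for $\lambda\ge0$, we have $\beta\in\mathcal M(\lambda)$ if and only if

$$\mathcal L_j(\beta_j)-\mathcal L_j(b)\le\lambda\big(\|b\|_0-\|\beta_j\|_0\big)\quad\text{for all }j\text{ and all }b\in\mathcal B_j. \tag{3.2}$$

In particular $0\in\mathcal M(C_g)$, so $\widehat\beta$ exists. Let $\lambda_0$ be the least $\lambda\ge0$ at which $\widehat\beta$ satisfies these finitely many linear inequalities.

*The exchange.* Suppose $\lambda_0>0$. Then an inequality that bounds $\lambda$ from below is tight at $\lambda_0$. That is, (3.2) is an equality for some $j$ and $b$ with $\|b\|_0>\|\widehat\beta_j\|_0$. Replacing $\widehat\beta_j$ with $b$ gives a point $\beta'\in\mathcal M(\lambda_0)$ of larger cardinality. By the choice of $\widehat\beta$, it is infeasible:

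$$K<\|\beta'\|_0\le\|\widehat\beta\|_0+\|b\|_0 .$$

*The bound.* Since $b$ minimizes $\mathcal L_j+\lambda_0\|\cdot\|_0$ on $\mathcal C_j$, it does at least as well as $0$. Hence

$$\mathcal L(\widehat\beta)-q(\lambda_0)=\lambda_0\big(K-\|\widehat\beta\|_0\big)\le\lambda_0\|b\|_0\le\mathcal L_j(0)-\mathcal L_j(b)\le C_g. \tag{3.3}$$

If instead $\lambda_0=0$, the left side is zero. In both cases $q(\lambda_0)\le\mathcal L(\widetilde\beta)$, because $\widetilde\beta$ is feasible. This proves (3.1) with $\lambda_0$ in place of $\widehat\lambda$.

*Dual optimality.* For $\beta\in\mathcal M(\lambda_0)$ and $\mu\ge0$, the definition of $q$ gives

$$q(\mu)\le\mathcal L(\beta)+\mu(\|\beta\|_0-K)=q(\lambda_0)+(\mu-\lambda_0)(\|\beta\|_0-K). \tag{3.4}$$

If $0\le\mu<\lambda_0$, take $\beta=\beta'$ to get $q(\mu)<q(\lambda_0)$. If $\mu\ge\lambda_0$, take $\beta=\widehat\beta$ to get $q(\mu)\le q(\lambda_0)$, with equality only if $\widehat\beta\in\mathcal M(\mu)$. Thus $\lambda_0$ solves (2.1), and every solution $\widehat\lambda$ satisfies $q(\widehat\lambda)=q(\lambda_0)$ and $\widehat\beta\in\mathcal M(\widehat\lambda)$. □

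This contains Theorem 4.1 of Fang et al. (2015). The solution selected in their proof has least loss among the feasible elements of $\mathcal M(\widehat\lambda)$. Our $\widehat\beta$ is one of those elements, so their solution satisfies (3.1) too.

The chain (3.3) also explains why the total gap does not grow with $d$. The gap is the value of the unspent budget at the price $\lambda_0$. This is less than one block would spend at that price, and no block spends more than it gains.

### 3.2 Sharp Constant and Finite Tolerance

Using integrality in (3.3) gives the best possible constant.

**Corollary 3.2** (Sharp Constant). *If $K$ is an integer and $d_0=\max_jd_j$, then (3.1) holds with $(1-1/d_0)C_g$ in place of $C_g$. The factor $1-1/d_0$ cannot be lowered, even for convex quadratic losses on linear subspaces.*

*Proof.* See Appendix A.1. □

The guarantee also holds for a search that stops after finitely many iterations.

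**Corollary 3.3** (Exactness at Any Tolerance). *Run SPICA with any $\epsilon>0$ from a bracket with $0\le\lambda_1<\lambda_2$ and $\lambda_2\ge C_g$, and then run Algorithm 1. After at most $K$ accepted exchanges, it returns a dual optimal solution-multiplier pair that satisfies (3.1).*

*Proof.* See Appendix A.2. □

## 4 Conclusion

The duality gap theorem of Fang, Liu and Wang follows from examining the densest feasible path point at its least multiplier. Either that multiplier is zero, or one tied block overflows the budget. In the second case, that block both certifies dual optimality and bounds the gap.

## Appendix

## A Proofs in Section 3.2

### A.1 Proof of Corollary 3.2

*Proof.* There is nothing to prove if $\lambda_0=0$. Otherwise the strict inequality $K-\|\widehat\beta\|_0<\|b\|_0$ is between integers, so

$$K-\|\widehat\beta\|_0\le\|b\|_0-1\le(1-1/d_0)\|b\|_0 .$$

Substituting this in (3.3) gives the bound.

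Sharpness is trivial for $d_0=1$. For $d_0\ge2$, take $d=2$, $K=d_0-1$ and $0<\theta<1$. With $\mathbf 1\in\mathbb R^{d_0}$ the all-ones vector, let

$$\mathcal C_1=\{t\mathbf 1:t\in\mathbb R\},\quad\mathcal C_2=\mathbb R^{d_0},\quad\mathcal L_1(b)=\frac{\|b-\mathbf 1\|_2^2}{d_0},\quad\mathcal L_2(b)=\frac{\theta\|b-\mathbf 1\|_2^2}{d_0}.$$

Then $C_g=1$. Feasibility forces $\beta_1=0$, which solves the first penalized subproblem only when $\lambda\ge1/d_0$. For such $\lambda$, the second subproblem has the unique solution $0$, since each nonzero coordinate gains at most $\theta/d_0$. Thus the only feasible path point is $0$, with total loss $1+\theta$. The constrained optimum has total loss $1+\theta/d_0$. The difference is $\theta(1-1/d_0)$, and we let $\theta\to1$. □

### A.2 Proof of Corollary 3.3

*Proof.* We first show that $\mathcal M(\lambda_2)$ contains a feasible point throughout the search. Initially it contains $0$, by (3.2) and $\lambda_2\ge C_g$. The right end moves to $\lambda_4$ only when $q(\lambda_3)>q(\lambda_4)$. In that case, as in (3.4), every $\beta\in\mathcal M(\lambda_4)$ satisfies

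$$0<q(\lambda_3)-q(\lambda_4)\le(\lambda_3-\lambda_4)(\|\beta\|_0-K),$$

and so $\|\beta\|_0<K$. Step 1 of Algorithm 1 takes a sparsest element of $\mathcal M(\lambda_2)$, which is therefore a feasible path point.

Whenever $\beta$ is a path point, (3.2) shows that step 2 computes the least $\lambda\ge0$ with $\beta\in\mathcal M(\lambda)$. The pair $(j,b)$ in step 3 makes (3.2) tight, so $\beta'\in\mathcal M(\lambda)$. Each accepted exchange thus produces a feasible path point of larger cardinality, and there are at most $K$ of them.

On return, either $\lambda=0$ or $\beta'$ is infeasible. The proof of Theorem 3.1 used the maximality of $\widehat\beta$ only to show that $\beta'$ is infeasible. It therefore applies to the returned pair, with $\widehat\beta=\beta$ and $\lambda_0=\lambda$. □
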